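# The Optimal Rate of Fixed-Momentum Methods with Finite Active Manifold Identification in the $L_0$ Regularization Model

Claude

*Autonomous unpublished manuscript*

**Abstract**

With suitable steps, the proximal gradient method (PG) and the alternating direction method of multipliers (ADMM) identify the support of an $L_0$-regularized problem in finitely many iterations. For a smooth strongly convex loss with condition number $\kappa$, their worst-case convergence factor is then $1-O(1/\kappa)$. We determine how far momentum can improve this factor without destroying identification. We consider PG and ADMM, started at rest, with a constant step and any finite number of constant real momentum coefficients, the first of which differs from $-1$. For large $\kappa$, every such scheme whose factor on quadratics is at most $1-C/(\sqrt\kappa\ln\kappa)$ changes its support infinitely often on some least squares instance. Conversely, an explicit scheme with $O(\sqrt\kappa)$ coefficients identifies the support for every smooth strongly convex loss with the given moduli, and its factor is at most $1-c/(\sqrt\kappa\ln\kappa)$. It needs no restarts and no nondegeneracy condition. Within this class, identification therefore costs exactly a factor of order $\ln\kappa$ relative to Nesterov's rate.

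**Keywords:** Active set, Hard thresholding, Momentum, Lower bound, Proximal gradient method, Alternating direction method of multipliers

**MSC Classification:** 90C26, 90C60, 65K05

## 1 Introduction

We study the composite problem

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x):=r(\mathbf x)+\varphi(\mathbf x),\qquad r(\mathbf x)=\gamma\|\mathbf x\|_0, \tag{1}$$

where $\gamma>0$ and $\varphi$ belongs to the class $\mathcal F_{\sigma,L}$ of $\sigma$-strongly convex functions with $L$-Lipschitz gradient. We write $\kappa=L/\sigma$. The active manifolds of (1) are the sets of vectors with a common support.

PG for (1), also called iterative hard thresholding, settles on one support after finitely many steps [2, 3]. Tao and Zhang [1] bound the identification time in an abstract framework, which they apply to PG, ADMM and an extrapolated method. Their bound has two terms. The first counts support changes. The second depends on the factor $q$ of linear convergence on a fixed support, which is their assumption (A-iv). For PG and ADMM, $1-q=O(1/\kappa)$ in the worst case. A factor $\kappa$ also appears in the bounds of Lu [3] and, for convex regularizers, of Nutini, Schmidt and Hare [4].

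Without the regularizer, constant momentum gives the factor $1-1/\sqrt\kappa$ [5]. However, momentum can delay identification even in convex problems [6]. For nonconvex regularizers, Liang, Fadili and Peyré [7] prove identification for a multi-step inertial method. Their sufficient condition forces the absolute momentum coefficients to sum to less than $1/2$, which excludes acceleration (Remark 2). Other methods admit large momentum by testing the extrapolated steps [8, 9]. Two questions arise:

**Q1:** *How small can the convergence factor be for a fixed-momentum version of PG or ADMM that always identifies the support?*

**Q2:** *Can such a method be accelerated at all?*

**Contributions.** We show that the optimal factor is $1-\Theta(1/(\sqrt\kappa\ln\kappa))$ for the class of schemes in Algorithm 1.

- The lower bound (Theorem 2) allows any constant step, any finite memory and coefficients of either sign. Its counterexamples are least squares problems started with zero momentum.
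- The matching scheme (Theorem 3) handles all of $\mathcal F_{\sigma,L}$. Its total momentum tends to one, yet its bound on support changes is that of PG up to a constant.
- Under a margin condition as in [3], this scheme replaces $\kappa$ by $\sqrt\kappa\ln\kappa$ in the identification time (Corollary 4).

The lower bound does not cover time-varying or adaptive coefficients. We treat only $L_0$. For $L_p$, the curvature hypothesis of [1] reduces to $\sigma>p\alpha/2$ at step $1/\alpha$, so $\kappa<2/p$ whenever $\alpha\ge L$.

Several tools come from earlier work. The function $h$ in Lemma 2 comes from Tannenbaum's gain margin theory [10], which was applied to convergence rates in [11, 12]. Cycles serve as counterexamples for the heavy-ball method in [13, 14], and [14] exploits cyclic symmetry. Momentum with several time scales appears in [15]. Lemma 5 is modeled on Peetre's embedding of $B^{1/2}_{2,1}$ into functions of bounded quadratic variation [16]. The rate in Theorem 3 is obtained by the multiplier method [17].

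**Organization.** Section 2 collects basic facts. Section 3 defines the schemes and states the main result. Sections 4 and 5 prove the lower and upper bounds, and Section 6 concludes.

## 2 Preliminaries and Basic Facts

We write $I(\mathbf x)$ for the support of $\mathbf x$, $\mathbb R^\Lambda$ for the vectors supported in $\Lambda$, and $\mathrm i=\sqrt{-1}$. Polynomials in $w$ act on sequences through the delay $(wv)_k=v_{k-1}$.

Let $\mathrm{Prox}_{f/\alpha}(\mathbf v)=\arg\min_{\mathbf x}\{f(\mathbf x)+\frac\alpha2\|\mathbf x-\mathbf v\|^2\}$ and $\nu=\sqrt{2\gamma/\alpha}$. The map $\mathrm{Prox}_{r/\alpha}$ keeps entries of modulus above $\nu$ and sets entries of modulus below $\nu$ to zero. In a tie it may do either. We call $(x,u)\in\mathbb R^2$ *admissible* if

$$x=0,\ |u|<\nu,\qquad\text{or}\qquad u=0,\ |x|>\nu .$$

In that case $x$ is the unique result of thresholding $x+u$.

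We use the following forms of Harnack's inequality, Poisson's formula and Carathéodory's inequality.

**Lemma 1.** *Let $U$ be positive and harmonic on $|w|<R$, where $R>1$, and let $0<t\le1$. Then*

$$U(1-t)\le\frac{(R+1)(R-1+t)}{(R-1)(R+1-t)}\,U(1),\qquad \int_0^\pi\frac{t\,U(e^{\mathrm i\omega})}{t^2+\omega^2}\,d\omega\le2\pi U(1-t). \tag{2}$$

*If $h$ is analytic with positive real part on a disc with center $w_0$ and radius $R'$, and $|w-w_0|\le tR'$ with $t<1$, then*

$$|h(w)-h(w_0)|\le\frac{2t}{1-t}\operatorname{Re}h(w_0). \tag{3}$$

## 3 Momentum Schemes and the Optimal Rate for Identification

> **Algorithm 1** Fixed-momentum PG and ADMM for (1)
>
> Fix $\theta\in\{0,1\}$, $\alpha>0$ and real $b_1,\dots,b_m$ with $b_1\ne-1$. Choose $\boldsymbol\xi^0$ and put $\boldsymbol\xi^k=\boldsymbol\xi^0$ for $k<0$. For $k=1,2,\dots$:
>
> 1. $\mathbf e^k=\boldsymbol\xi^{k-1}+\sum_{j=1}^m b_j(\boldsymbol\xi^{k-j}-\boldsymbol\xi^{k-j-1})$.
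> 2. $\mathbf y^k=\mathbf e^k$ if $\theta=0$, and $\mathbf y^k=\mathrm{Prox}_{\varphi/\alpha}(\mathbf e^k)$ if $\theta=1$. Put $\mathbf g^k=\nabla\varphi(\mathbf y^k)/\alpha$.
> 3. $\mathbf x^k\in\mathrm{Prox}_{r/\alpha}(\mathbf y^k-\mathbf g^k)$.
> 4. $\boldsymbol\xi^k=\mathbf x^k+\theta\mathbf g^k$.

A *scheme* is a choice of $(\theta,\alpha,m,b)$, which may depend on $\sigma$ and $L$. Line 2 says $\mathbf y^k+\theta\mathbf g^k=\mathbf e^k$. We denote the thresholding residual by $\mathbf u^k=\mathbf y^k-\mathbf g^k-\mathbf x^k$.

For $b=0$ we recover PG when $\theta=0$. When $\theta=1$ we recover ADMM with penalty $\alpha$ and multiplier $\alpha\mathbf g^k$. For $\theta=0$ and general $b$ we obtain the method of [7] with constant, symmetric inertial parameters. Put

$$D(w)=(1-w)\Big(1-\sum_jb_jw^j\Big),\qquad E=1-(1-\theta)D,\qquad \chi_s=D+sE,$$

and let $s_0=\sigma/\alpha$, $s_1=L/\alpha$. Then $\mathbf e=(1-D)\boldsymbol\xi$, $\chi_s(0)=1+\theta s$ and $\chi_s(1)=s$.

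**Definition 1.** *The rate of a scheme is*

$$\rho=\sup\{1/|w| : \chi_s(w)=0\text{ for some }s\in[s_0,s_1]\}.$$

*The scheme is identifying if $I(\mathbf x^k)$ is eventually constant in every run, for every $n$, $\gamma$, $\boldsymbol\xi^0$ and quadratic $\varphi\in\mathcal F_{\sigma,L}$.*

The rate is the worst R-linear factor on quadratics when thresholding is inactive. To see this, take $\varphi=\frac{\alpha s}2(x-a)^2$ and $u^k=0$. Then

$$\xi^k-a=\mu(e^k-a),\qquad x^k-a=(1-\theta s)(\xi^k-a), \tag{4}$$

where $\mu=1-s$ if $\theta=0$ and $\mu=1/(1+s)$ if $\theta=1$. If $\xi^0\ne a$, the generating function of the increments of $\xi$ is a nonzero multiple of $w/\chi_s(w)$.

**Theorem 1 (Optimal rate).** *There are absolute constants $c,C,\kappa_0>0$ such that, for $\kappa\ge\kappa_0$, the infimum $\rho^\star$ of the rates of identifying schemes satisfies*

$$\frac{c}{\sqrt\kappa\ln\kappa}\le1-\rho^\star\le\frac{C}{\sqrt\kappa\ln\kappa}.$$

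This follows from Theorems 2 and 3 below, both of which hold for every way of breaking ties.

**Remark 1.** Suppose that a scheme with $\rho<1$ satisfies the assumptions of [1] on all quadratic instances, with a common factor $q$. Descent and (A-iv) give $|x^{k+1}-x^k|^2=O(q^k)$ in (4), so $q\ge\rho^2$. Hence $q\ge1-2C/(\sqrt\kappa\ln\kappa)$ for $\kappa\ge\kappa_0$.

Algorithm 3 of [1] extrapolates only inside the gradient and lies outside our class. With constant weight $\beta\ge0$, its characteristic polynomial is $z^2-(1-s-\beta s)z-\beta s$. This has a root in $[1-s,1)$, so its slowest mode is no faster than that of PG.

## 4 Failure of Identification for Faster Schemes

Fix $C_0=10^7$ and $C_1=400\pi C_0$. We do not optimize constants.

**Theorem 2 (Lower bound).** *There is an absolute constant $\kappa_0$ with the following property. Let $\kappa\ge\kappa_0$ and $\gamma>0$, and let a scheme satisfy*

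$$\rho\le1-\frac{C_1}{\sqrt\kappa\ln\kappa}. \tag{5}$$

*Then there are $n$, a least squares function $\varphi\in\mathcal F_{\sigma,L}$ and a starting point for which the support changes infinitely often. If $\alpha\ge L$, they can be chosen so that no tie occurs and the support changes at every sufficiently late iteration.*

In Sections 4.1–4.3 we assume (5) and $\alpha\ge L$, so that $s_1\le1$. Put

$$\varepsilon=\frac{C_1}{2\sqrt\kappa\ln\kappa},\qquad \ell=\ln\frac1\varepsilon,\qquad M=\frac1{\varepsilon\sqrt\kappa},\qquad \bar s=s_1-s_0 .$$

No $\chi_s$ with $s\in[s_0,s_1]$ vanishes on $|w|<1+2\varepsilon$. Throughout, $\kappa$ is large, so that $M\le5\ell/C_1$. All $o(1)$ terms refer to $\kappa\to\infty$ and are uniform over schemes.

### 4.1 Resonant Frequencies

The ratio $\chi_{s_0}/\chi_{s_1}$ omits $(-\infty,0]$ on this disc, because $\chi_{s_0}+t\chi_{s_1}$ is a multiple of some $\chi_s$ when $t\ge0$. Therefore

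$$h=(\chi_{s_0}/\chi_{s_1})^{1/2}$$

is analytic there, has positive real part, and is real on the real axis. Also $h(0)\ge1/\sqrt2$ and $h(1)=\kappa^{-1/2}=M\varepsilon$. The first inequality in (2) gives

$$h(1-t)\le3Mt\qquad(\varepsilon\le t\le1). \tag{6}$$

**Lemma 2.** *There are an even integer $N\ge\pi\varepsilon^{-3/4}$ and a set $S$ of odd integers in $[1,\varepsilon^{-1/4}]$ with $1\in S$ and $\sum_{j\in S}1/j\ge\ell/16$, such that the following holds. For $j\in S$, the numbers $\omega_j=j\pi/N$ and $h_j=h(e^{\mathrm i\omega_j})$ satisfy*

$$\operatorname{Re}h_j\le\frac{2C_0M\omega_j}{\ell},\qquad |h_j|\le2C_0M\omega_j,\qquad -\operatorname{Im}h_j\ge3\operatorname{Re}h_j. \tag{7}$$

*Proof.* Call $\omega\in[\varepsilon,\sqrt\varepsilon]$ *good* if, at $e^{\mathrm i\omega}$,

$$\text{(a) }\operatorname{Re}h\le C_0M\omega/\ell,\qquad\text{(b) }|h|\le C_0M\omega,\qquad\text{(c) }\arg h\le-\tfrac\pi2+\tfrac1{10}.$$

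We measure sets by $d\omega/\omega$.

First, apply the second inequality in (2) to $\operatorname{Re}h$ with $t=\varepsilon$. By (6),

$$\int_\varepsilon^\pi\frac{\operatorname{Re}h}{\omega}\,\frac{d\omega}\omega\le12\pi M .$$

Thus (a) fails on a set of measure at most $12\pi\ell/C_0$.

Second, apply the same inequality to $\operatorname{Re}\sqrt h\ge|h|^{1/2}/\sqrt2$. For $\varepsilon\le t\le\sqrt\varepsilon$ this gives $\int_t^{2t}|h|^{1/2}\,d\omega/\omega\le40\sqrt{Mt}$. At most $\ell$ such intervals cover $[\varepsilon,\sqrt\varepsilon]$. Thus (b) fails on a set of measure at most $40\ell/\sqrt{C_0}$.

Third, we use Bode's gain–phase relation. Let $t=1-\varepsilon$ and

$$\mathcal K(\omega)=\sum_{l\ge1}t^l\sin l\omega=\frac{t\sin\omega}{1-2t\cos\omega+t^2}.$$

The Taylor coefficients of $\log h$ are real, so $\frac2\pi\int_0^\pi\mathcal K\arg h=\ln(h(t)/h(0))$. Moreover, $\int_0^\pi\mathcal K=\ln\frac{1+t}{1-t}$. Hence

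$$\frac2\pi\int_0^\pi\mathcal K\Big(\arg h+\frac\pi2\Big)d\omega=\ln\frac{h(t)(1+t)}{h(0)(1-t)}\le\ln(9M).$$

The integrand is nonnegative, and $\mathcal K\ge1/(4\omega)$ on $[\varepsilon,\sqrt\varepsilon]$. So (c) fails on a set of measure $O(\ln\ell)$. Altogether, the bad set has measure at most $\ell/40$.

Next, draw $\lambda\in[\varepsilon,\varepsilon^{3/4}]$ with $\ln\lambda$ uniform. This interval has measure $\ell/4$. For each odd $j\le\varepsilon^{-1/4}$, the point $j\lambda$ is therefore bad with probability at most $1/10$. By Markov's inequality, the bad $j$ carry more than half of the total weight $\sum1/j\ge\ell/8$ with probability at most $1/5$. We can thus fix a good $\lambda$ for which the set $S$ of those $j$ with $j\lambda$ good has weight at least $\ell/16$.

Let $N$ be the smallest even integer with $N\ge\pi/\lambda$. For $j\in S$ we have $\omega_j=(1+o(1))j\lambda$ and $|\omega_j-j\lambda|\le j\lambda^2\le\varepsilon^{5/4}$. Apply (3) on the disc of radius $2\varepsilon$ about $e^{\mathrm ij\lambda}$. It gives $h_j=h(e^{\mathrm ij\lambda})+o(1)\operatorname{Re}h(e^{\mathrm ij\lambda})$, and (7) follows from (a)–(c). □

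**Remark 2.** Let $\theta=0$, $\alpha\ge L$, $\rho<1$ and $\sum|b_j|\le1/2$. The derivation of (6) with $\varepsilon=(1-\rho)/2$ gives $h(1-\varepsilon)^2\le9/\kappa$. Since $D(1-\varepsilon)\in[\varepsilon/2,1]$, we also have $h(1-\varepsilon)^2\ge\varepsilon/2$. Thus $1-\rho\le36/\kappa$.

### 4.2 A Periodic Profile

Let $P_s=(1+\theta sD)/\chi_s$. A *response* at $\omega$ is a convex combination, with positive weights, of the values $P_s(e^{\mathrm i\omega})$ at three distinct points $s\in[s_0,s_1]$.

From now on $j$ ranges over the odd integers in $[1,N)$, and $\omega_j=j\pi/N$. The sequence

$$U_k=\frac2N\sum_j\cos\omega_jk$$

equals $(-1)^{k/N}$ if $N\mid k$ and vanishes otherwise.

**Lemma 3.** *There are responses $p_j$ at $\omega_j$ such that*

$$X_k=\frac2N\sum_j\operatorname{Re}\big(p_je^{-\mathrm i\omega_jk}\big)$$

*vanishes if $N\mid k$ and satisfies $|X_k|\ge2$ otherwise.*

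*Proof.* We first find the available responses.

**Case (a): $j\notin S$.** At one endpoint $s\in\{s_0,s_1\}$ we have $|\chi_s|\ge\bar s|E|/2$.

- Let $\theta=0$. If $|E|\ge1/2$, then $|P_s|\le4/\bar s$. Otherwise $\chi_s=1-(1-s)E$ gives $|P_s|\le2$.
- Let $\theta=1$, so $E=1$. If $|D|\le2$, then $|P_s|\le6/\bar s$. Otherwise $|P_s|\le(|D|+1)/(|D|-1)\le3$.

By continuity in $s$, we may fix a response with $|\bar sp_j|\le7$.

**Case (b): $j\in S$.** Here $h_j=o(1)$ by (7). Put

$$\zeta=\frac{h_j^2}{1-h_j^2}=\frac{h_j^2-|h_j|^4}{|1-h_j^2|^2},\qquad\eta=-\operatorname{Im}\zeta .$$

Then $\zeta=o(1)$, and (7) gives

$$0<\eta\le-\operatorname{Re}\zeta,\qquad \eta\le3|h_j|\operatorname{Re}h_j\le12C_0^2M^2\omega_j^2/\ell. \tag{8}$$

By the definition of $h$, we have $\chi_{s_0+\tau\bar s}=\bar sE(\zeta+\tau)$. In particular $D=(\bar s\zeta-s_0)E$, so $E=1+o(1)$ and $D=o(1)$. Therefore

$$\bar sP_{s_0+\tau\bar s}=\frac{1+o(1)}{\zeta+\tau}\qquad(0\le\tau\le1).$$

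The choices $\tau=1$ and $\tau=-\operatorname{Re}\zeta\pm\eta$ give the values $1+o(1)$ and $(1+o(1))(\mathrm i\pm1)/(2\eta)$. The open triangle with these vertices contains

$$\{c+\mathrm ia:\ 10\le a\le1/(4\eta),\ |c|\le a/4\}. \tag{9}$$

Every point of (9) is thus $\bar s$ times a response.

Now set $A=\ell/(48\pi^2C_0^2M^2)$. The choice of $C_1$ gives $A\ell\ge128$. For $j\in S$, choose

$$\operatorname{Im}(\bar sp_j)=\frac{AN^2}{j^2},\qquad \operatorname{Re}p_j=0\ \ (j\ne1),\qquad \operatorname{Re}p_1=-\sum_{j\notin S}\operatorname{Re}p_j .$$

These points $\bar sp_j$ lie in (9). Indeed, $AN^2/j^2\le1/(4\eta)$ by (8), and $AN^2/j^2\ge A/\varepsilon\to\infty$. Also $|\operatorname{Re}\bar sp_1|\le7N/2=o(AN^2)$.

By construction $X_0=0$ and $X_{k+N}=-X_k$. Moreover,

$$\bar sX_k\ge2AN\,\Sigma_k-14,\qquad \Sigma_k:=\sum_{j\in S}\frac{\sin(j\pi k/N)}{j^2}=\Sigma_{N-k}.$$

Let $1\le k\le N/2$. A term of $\Sigma_k$ with $j\le N/(2k)$ is at least $2k/(Nj)$. A term with $N/(2k)<j\le N/k$ is nonnegative. The remaining terms sum to at least $-k/N$, because $j$ is odd and $j^{-2}\le\frac12(\frac1{j-1}-\frac1{j+1})$. Since $1\in S$, we obtain

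$$N\Sigma_k\ge k\sum_{j\in S,\ j\le N/(2k)}\frac1j .$$

If $N/(2k)\ge\varepsilon^{-1/4}$, the sum is at least $\ell/16$. Otherwise $k\ge\varepsilon^{-1/2}\ge\ell/16$. Hence $\bar sX_k\ge A\ell/8-14\ge2$ for all $0<k<N$. Since $\bar s\le1$, the lemma follows. □

### 4.3 Realization by a Least Squares Problem

**Lemma 4.** *There are a least squares function $\varphi\in\mathcal F_{\sigma,L}$ and a starting point whose run has no ties and has the following property. For all large $k$, the only zero entry of $\mathbf x^k$ has the index $i\in\{1,\dots,N\}$ with $i\equiv k\pmod N$.*

*Proof.* By scaling, we may take $\nu=3/2$. Let $Q$ be symmetric with spectrum in $[s_0,s_1]$. To a sequence $\mathbf v$ and a vector $\bar{\mathbf x}$, associate

$$\mathbf x=\bar{\mathbf x}+(1+\theta DQ)\mathbf v,\qquad \mathbf u=-(D+EQ)\mathbf v. \tag{10}$$

Put $\varphi=\frac\alpha2\|Q^{1/2}(\cdot-\bar{\mathbf x})\|^2$, $\boldsymbol\xi=\bar{\mathbf x}+(1+\theta Q)\mathbf v$ and $\mathbf y=\bar{\mathbf x}+(1-D)\mathbf v$. Substitution gives

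$$\mathbf y+\theta\mathbf g=(1-D)\boldsymbol\xi,\qquad \boldsymbol\xi=\mathbf x+\theta\mathbf g,\qquad \mathbf y-\mathbf g=\mathbf x+\mathbf u.$$

So (10) is the unique run from $\boldsymbol\xi^0$ if $\mathbf v^k$ is constant for $k\le0$ and all pairs $(x_i^k,u_i^k)$ with $k\ge1$ are admissible. We take $\bar{\mathbf x}=0$ until the last step.

**Step 1: a traveling wave.** Let $V_j\subset\mathbb R^N$ be spanned by the real and imaginary parts of $(e^{\mathrm i\omega_ji})_{i=1}^N$. These planes form an orthogonal decomposition of $\mathbb R^N$. Write the responses of Lemma 3 as $p_j=\sum_{l=1}^3c_{jl}P_{s_{jl}}(e^{\mathrm i\omega_j})$.

On $\bigoplus_jV_j^3$, let $Q$ act as $s_{jl}$ on the $l$-th copy of $V_j$. Embed $\mathbb R^N$ isometrically by sending $\mathbf f\in V_j$ to $(\sqrt{c_{jl}}\,\mathbf f)_{l=1}^3$. Denote the image, with its inherited coordinates, by $\mathcal R$, and its orthogonal complement by $\mathcal W$.

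Since $\chi_s$ has no zeros on the unit circle, we can solve (10) frequency by frequency for a periodic $\mathbf v$ with

$$\mathbf u^k_{\mathcal R}=-(U_{k-i})_{i=1}^N,\qquad\mathbf u^k_{\mathcal W}=0 .$$

On the $l$-th copy of $V_j$, the map from $\mathbf u$ to $\mathbf x$ multiplies the coefficient of $e^{-\mathrm i\omega_jk}$ by $-P_{s_{jl}}(e^{\mathrm i\omega_j})$. Projection onto $\mathcal R$ averages these factors with weights $c_{jl}$. Hence $\mathbf x^k_{\mathcal R}=(X_{k-i})_{i=1}^N$, and all pairs in $\mathcal R$ are admissible.

**Step 2: starting the wave from zero.** We modify $\mathbf v$ so that it vanishes for $k\le0$, is unchanged for large $k$, and keeps the pairs in $\mathcal R$ admissible.

For each $j$ the three values $s_{jl}$ are distinct, so no nonzero $\mathbf f\in\mathcal R$ has $Q\mathbf f\in\mathcal R$. By symmetry of $Q$, the map $\mathbf v\mapsto(\mathbf v_{\mathcal R},(Q\mathbf v)_{\mathcal R})$ is onto $\mathcal R^2$. For each coordinate $i$ of $\mathcal R$, we may therefore prescribe the scalar sequences $v=v_i$ and $\tilde v=(Q\mathbf v)_i$ freely.

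Put $z=v-(1-\theta)\tilde v$. Then (10) becomes

$$\tilde v=-u-Dz,\qquad x=(1-D^{1+\theta})z-D^\theta u. \tag{11}$$

It suffices to choose $z$ and $u$, vanishing for $k\le0$ and unchanged for large $k$. The polynomial $1-D^{1+\theta}$ has no constant term, and its coefficient of $w$ is $(1+\theta)(1+b_1)\ne0$. Let $d$ be its degree.

Set $u_k=0$ for $k<2d$, and keep the periodic values of $u_k$ and $x_k$ for $k\ge2d$. Keep the periodic values of $z_k$ for $k>d+m$. Then the second equation of (11) holds for $k>2d+m$. Solve it backward for $z_{k-d}$ at $k=2d+m,\dots,2d$.

The values $z_1,\dots,z_{d-1}$ remain free, and $x_1=u_1=0$. For $2\le k<2d$, the value $x_k$ is a nonconstant affine function of the free values, since it involves $z_{k-1}$ if $k\le d$ and $z_{k-d}$ if $k>d$. Finitely many slabs cannot cover $\mathbb R^{d-1}$, so we can make all these $|x_k|$ exceed $\nu$.

After this modification, $\mathbf x$ is bounded, and $\mathbf u^k_{\mathcal W}$ vanishes outside some interval $1\le k\le\tau$.

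**Step 3: producing the remaining residuals by thresholding.** Consider (10) with scalar $Q=s$, with $v_k=1$ for $k\le0$ and $u_k=0$ for $k\ge1$. Then $v_k=\mu((1-D)v)_k$ for $k\ge1$, with $\mu$ as in (4). Since $b_1\ne-1$, $v_k$ is a polynomial in $\mu$ of degree exactly $k$.

The corresponding output is $f_k=(1-\theta s^2)v_k$, which tends to zero. For all but countably many $s$, the $f_k$ with $k\ge1$ are distinct and nonzero. Fix such an $s\in[s_0,s_1]$. Then

$$\inf\{|f_k-f_l|:\ 1\le l\le\tau,\ k\ge1,\ k\ne l\}>0. \tag{12}$$

Add an orthogonal summand $\mathcal W'$ on which $Q$ acts as $s$, with $\dim(\mathcal W\oplus\mathcal W')=2\tau n'$ for a large $n'$. By completing a Gram matrix to a multiple of the identity, choose $\mathbf u^1_{\mathcal W'},\dots,\mathbf u^\tau_{\mathcal W'}$ so that the vectors $\tilde{\mathbf u}^l=(\mathbf u^l_{\mathcal W},\mathbf u^l_{\mathcal W'})$ are orthogonal. They can be given a common norm $a>0$ independent of $n'$.

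Set $\mathbf u^k_{\mathcal W'}=0$ at all other times, and solve (10) forward from $\mathbf v_{\mathcal W'}=0$. The solution is bounded because $\rho<1$. Choose $\mathbf c\in\mathcal W'$ of norm $\sqrt{2\tau n'}$, orthogonal to all $\tilde{\mathbf u}^l$.

There are orthonormal coordinates on $\mathcal W\oplus\mathcal W'$, divided into groups $\Gamma_1,\dots,\Gamma_\tau$ of size $2n'$, in which

- $\tilde{\mathbf u}^l$ equals $a/\sqrt{2n'}$ on $\Gamma_l$ and zero elsewhere;
- $\mathbf c$ has $n'$ entries $+1$ and $n'$ entries $-1$ in each group.

They exist because these prescribed vectors have the same Gram matrix as $\tilde{\mathbf u}^1,\dots,\tilde{\mathbf u}^\tau,\mathbf c$. For large $n'$ we have $a/\sqrt{2n'}<\nu$.

Add $Hv_k\mathbf c$ to $\mathbf v^k$, where $H>0$. For $k\ge1$, this adds $Hf_k\mathbf c$ to $\mathbf x^k$ and leaves $\mathbf u^k$ unchanged. The sequence $\mathbf v^k$ is still constant for $k\le0$. Finally, choose $\bar{\mathbf x}$, with $\bar{\mathbf x}_{\mathcal R}=0$, so that $x_i^l=0$ for $i\in\Gamma_l$.

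Each such coordinate is admissible at time $l$. At any other time $k\ge1$, it has $u_i^k=0$ and $|x_i^k|\ge H|f_k-f_l|-C'$, where $C'$ does not depend on $k$ or $H$. By (12), all pairs are admissible for large $H$. The zero pattern for large $k$ is that of Step 1. □

### 4.4 Proof of Theorem 2

If $\alpha\ge L$, apply Lemma 4. If $\alpha<L$, take $n=1$ and $\varphi=\frac L2(x-a)^2$ with $\nu/s_1<a<\nu$. Suppose that the support is eventually constant.

**Case (a): $x^k\ne0$ for large $k$.** Then (4) holds eventually, and $\rho<1$ gives $x^k\to a$. This contradicts $|x^k|\ge\nu$.

**Case (b): $x^k=0$ for large $k$.** Then eventually $y=-\theta Dg$, and $y^k-g^k=(1-s_1)y^k+s_1a$ lies in $[-\nu,\nu]$. So $y$ and $g$ are bounded. Since $D(1)=0$, the Cesàro means of $y$ tend to zero. Those of $y-g$ then tend to $s_1a>\nu$, a contradiction. □

**Remark 3.** This scalar example uses only $\rho<1$, so it applies to PG with $L/2<\alpha<L$. That part of the step range must be removed from [1, Theorems 5 and 6].

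## 5 A Long-Memory Scheme Attaining the Bound

Let $\kappa\ge2$, $t=\lceil\log_2(\sqrt\kappa/\ln\kappa)\rceil\ge1$ and $n_0=400(t+3)$. Consider the scheme

$$\theta=0,\qquad\alpha=4L,\qquad m=(2^t-1)n_0,\qquad b_j=\frac{n_0}{(n_0+j-1)(n_0+j)}\quad(1\le j\le m). \tag{13}$$

Its memory is $m=O(\sqrt\kappa)$. With $B_j=\sum_{l=j}^mb_l\le n_0/(n_0+j-1)$, we have

$$\delta:=1-\sum_jb_j=2^{-t},\qquad B:=\sum_jB_j\le n_0t .$$

Define

$$T=\lceil12n_0t/\delta+20\kappa\delta\rceil=O(\sqrt\kappa\ln\kappa).$$

### 5.1 An Inequality for Support Changes

The framework of [1] requires descent at every step. We use an estimate over the whole trajectory instead. It rests on the fact that a coordinate's increments sum to zero between two visits to zero.

**Lemma 5.** *Let $(z_k)_{k\in\mathbb Z}$ be a real sequence with finitely many nonzero increments $d_k=z_k-z_{k-1}$. Let $\mathcal S$ be the set of $k$ for which exactly one of $z_{k-1},z_k$ is zero. For the coefficients (13),*

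$$\sum_{k\in\mathcal S}d_k^2\le\frac54\,\mathcal E(d),\qquad \mathcal E(d):=\sum_kd_k\Big(d_k-\sum_jb_jd_{k-j}\Big).$$

*Proof.* Take each maximal interval on which $z\ne0$, and extend it by one point to the right if it is bounded above. The resulting blocks are disjoint, and $\mathcal S$ is the set of their finite endpoints. On a finite block, $d$ has mean zero.

For real $v\in\ell_2(\mathbb Z)$, let $\hat v$ be $v$ minus its block mean on finite blocks, and $\hat v=v$ on infinite blocks. Define the linear map $\mathcal Tv=\hat v|_{\mathcal S}$. Then $\mathcal Td=d|_{\mathcal S}$, and

$$\|\mathcal Tv\|\le\|v\|,\qquad \|\mathcal Tv\|^2\le2\|v\|\,\|(1-w)v\|. \tag{14}$$

The first bound holds because removing a mean does not increase the norm. For the second, note that a finite block $[a,b]$ contains consecutive points with $\hat v_c\hat v_{c+1}\le0$. Telescoping from these points to the two ends gives

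$$\hat v_a^2+\hat v_b^2\le\sum_{k=a}^{b-1}|v_{k+1}-v_k|\,(|\hat v_k|+|\hat v_{k+1}|).$$

On a half-line, telescope from infinity. Summing over blocks and applying Cauchy–Schwarz proves (14).

By Parseval's identity, $\mathcal E$ is the quadratic form with Fourier symbol

$$W(\omega)=\delta+\sum_jb_j(1-\cos j\omega)\ge\delta .$$

For an integer $p$ with $n_0\le p\le2^tn_0$, drop the terms with $j\le p-n_0$. The remaining coefficients decrease, and together with $\delta$ they sum to $n_0/p$. Abel summation gives

$$W(\omega)\ge\frac{n_0}p-\frac{\pi n_0}{|\omega|p^2}\qquad(0<|\omega|\le\pi).$$

Taking $p=2^ln_0$ yields the following bounds.

| Band of $\lvert\omega\rvert$ | Lower bound on $W$ |
|---|---|
| $[10\pi/n_0,\ \pi]$ | $9/10$ |
| $[2\pi/n_0,\ 10\pi/n_0)$ | $1/2$ |
| $[2\pi/(2^ln_0),\ 4\pi/(2^ln_0))$, for $1\le l\le t$ | $2^{-l-1}$ |

The last band may be extended to $0$, because $W\ge2^{-t}$.

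Split $d$ into its components in these bands. Use the first bound in (14) on the top band. On any other band, with upper endpoint $\bar\omega$, the second bound gives $\|\mathcal Tv\|^2\le2\bar\omega\|v\|^2$. The triangle and Cauchy–Schwarz inequalities then give

$$\|\mathcal Td\|^2\le\Big(\frac{10}9+\frac{40\pi+16\pi t}{n_0}\Big)\mathcal E(d)\le\frac54\,\mathcal E(d).\qquad\square$$

### 5.2 Finite Identification and Linear Convergence

Put $\mathbf x^k=\boldsymbol\xi^0$ for $k\le0$, and define

$$\mathbf d^k=\mathbf x^k-\mathbf x^{k-1},\qquad K_k=\frac12\sum_jB_j\|\mathbf d^{k+1-j}\|^2,\qquad\Delta=F(\mathbf x^0)-\min F .$$

Let $\mathbf x^\Lambda$ be the minimizer of $\varphi$ on $\mathbb R^\Lambda$.

**Theorem 3 (Upper bound).** *Let $\kappa\ge2$ and $\varphi\in\mathcal F_{\sigma,L}$. Every run of the scheme (13) has the following properties.*

*(i) $\sum_{k\ge2}|I(\mathbf x^k)\,\triangle\,I(\mathbf x^{k-1})|\le5\Delta/\gamma$.*

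*(ii) Suppose that $I(\mathbf x^k)=\Lambda$ for $k_0\le k\le k_1$, where $k_0\ge0$. Then $\psi_k=(\varphi(\mathbf x^k)-\varphi(\mathbf x^\Lambda))/\alpha+K_k$ is nonincreasing on this interval, and $\psi_k\le2^{-\lfloor(k-k_0)/T\rfloor}\psi_{k_0}$ there.*

*(iii) The iterates converge to a local minimizer of $F$. The scheme has rate $\rho\le2^{-1/(2T)}$.*

*Proof.* Put

$$\mathbf G^k=\mathbf y^k-\mathbf x^k=\mathbf g^k+\mathbf u^k,\qquad \mathcal D_k=\delta\|\mathbf d^k\|^2+\frac12\sum_jb_j\|\mathbf d^k-\mathbf d^{k-j}\|^2 .$$

The vector $-\mathbf G^k=\delta\mathbf d^k+\sum_jb_j(\mathbf d^k-\mathbf d^{k-j})$ is a convex combination. Jensen's inequality and direct expansion give

$$\|\mathbf G^k\|^2\le2\mathcal D_k,\qquad-\langle\mathbf G^k,\mathbf d^k\rangle=\mathcal D_k+K_k-K_{k-1}. \tag{15}$$

Apply convexity and the descent lemma at $\mathbf y^k$. Since $\alpha=4L$, every $\mathbf z$ satisfies

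$$\frac{\varphi(\mathbf x^k)-\varphi(\mathbf z)}\alpha\le\langle\mathbf g^k,\mathbf x^k-\mathbf z\rangle+\frac14\mathcal D_k. \tag{16}$$

(i) Let $Z_k$ be the sum of $(d_i^k)^2$ over $i\in I(\mathbf x^k)\triangle I(\mathbf x^{k-1})$. For such $i$, proximal optimality bounds the change in the $i$-th term of $r/\alpha$ by $u_i^kd_i^k+\frac12(d_i^k)^2$. For all other $i$, both this change and $u_i^kd_i^k$ are zero. Combining this with (15) and (16) gives

$$\frac{F(\mathbf x^k)-F(\mathbf x^{k-1})}\alpha+K_k-K_{k-1}\le-\frac34\mathcal D_k+\frac12Z_k. \tag{17}$$

Apply Lemma 5 to each coordinate of the trajectory stopped at time $l$. By (15),

$$\sum_{k=1}^lZ_k\le\frac54\mathcal E_l,\qquad\mathcal E_l:=K_l+\sum_{k=1}^l\mathcal D_k .$$

Summing (17) therefore yields

$$F(\mathbf x^l)+\frac\alpha8\,\mathcal E_l\le F(\mathbf x^0). \tag{18}$$

Hence $\sum_kZ_k\le10\Delta/\alpha$. For $k\ge2$, each index that enters or leaves the support contributes at least $\nu^2=2\gamma/\alpha$ to $Z_k$. This proves (i).

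(ii) For $k_0<k\le k_1$ we have $\mathbf u^k\perp\mathbb R^\Lambda$. So $\mathbf g^k$ may be replaced by $\mathbf G^k$ in (16) when $\mathbf z\in\mathbb R^\Lambda$. Taking $\mathbf z=\mathbf x^{k-1}$ gives $\psi_k\le\psi_{k-1}-\frac34\mathcal D_k$. Consequently,

$$\sum_{k=k_0+1}^{k_1}\mathcal D_k\le\frac43\psi_{k_0},\qquad \sum_{k=k_0+1}^{k_1}\|\mathbf d^k\|^2\le\frac{4\psi_{k_0}}{3\delta},\qquad \sum_{k=k_0}^{k_1}K_k\le\Big(m+\frac{2B}{3\delta}\Big)\psi_{k_0}. \tag{19}$$

In the last bound, the increments up to time $k_0$ contribute at most $mK_{k_0}$, because the $B_j$ decrease.

Next, define

$$\mathbf p^k=\sum_jB_j\mathbf d^{k+1-j},\qquad Y_k=\langle\mathbf p^k,\mathbf x^k-\mathbf x^\Lambda\rangle+\frac\delta2\|\mathbf x^k-\mathbf x^\Lambda\|^2 .$$

Since $\mathbf p^k-\mathbf p^{k-1}=-\mathbf G^k-\delta\mathbf d^k$, we have

$$Y_k-Y_{k-1}=-\langle\mathbf G^k,\mathbf x^k-\mathbf x^\Lambda\rangle+\langle\mathbf p^{k-1},\mathbf d^k\rangle-\frac\delta2\|\mathbf d^k\|^2 .$$

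Also $\langle\mathbf p^{k-1},\mathbf d^k\rangle\le K_{k-1}+\frac B2\|\mathbf d^k\|^2$. Thus (16) with $\mathbf z=\mathbf x^\Lambda$ gives

$$\psi_k\le Y_{k-1}-Y_k+K_{k-1}+K_k+\frac B2\|\mathbf d^k\|^2+\frac14\mathcal D_k. \tag{20}$$

Cauchy–Schwarz gives $\|\mathbf p^k\|^2\le2BK_k$, and strong convexity gives $\|\mathbf x^k-\mathbf x^\Lambda\|^2\le8\kappa(\psi_k-K_k)$. Hence

$$|Y_k|\le(2\sqrt{B\kappa}+4\kappa\delta)\psi_k\le(B/\delta+5\kappa\delta)\psi_{k_0}.$$

Sum (20), and use (19) and monotonicity:

$$(k_1-k_0)\psi_{k_1}\le\Big(\frac{4B}\delta+10\kappa\delta+2m+\frac13\Big)\psi_{k_0}\le\frac T2\psi_{k_0}.$$

The same estimate holds on every subinterval, so $\psi$ is at least halved every $T$ steps.

(iii) By (i), there is a final support $\Lambda$. By (ii), $\mathbf x^k\to\mathbf x^\Lambda$. The entries of $\mathbf x^\Lambda$ on $\Lambda$ have modulus at least $\nu$, so it is a local minimizer of $F$. The proof of (ii) also applies with thresholding switched off and $\Lambda=\{1,\dots,n\}$. Applied to (4), it gives $\rho\le2^{-1/(2T)}$. □

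The number of support changes needs no nondegeneracy condition. To bound the time of the last change, we add a margin and follow the argument of [3, Theorem 3.4].

**Corollary 4 (Identification time).** *In Theorem 3, put $\mathbf q^\Lambda=\mathbf x^\Lambda-\nabla\varphi(\mathbf x^\Lambda)/\alpha$. Suppose that $\big||q_i^\Lambda|-\nu\big|\ge\eta\nu>0$ for all $i$ and $\Lambda$. Then the support is constant from an index*

$$J=O\Big(1+\frac\Delta\gamma\,\sqrt\kappa\,\ln\kappa\,\ln\Big(2+\frac{\kappa\Delta}{\gamma\eta^2}\Big)\Big).$$

*Proof.* Suppose that the support equals $\Lambda$ on $[k_0,k_1]$, with $1\le k_0<k_1$, and changes at $k_1+1$. By (18), $\psi_{k_0}\le9\Delta/\alpha$. The gradient step is nonexpansive, so for $k_0\le k\le k_1$,

$$\|\mathbf y^{k+1}-\mathbf g^{k+1}-\mathbf q^\Lambda\|\le\|\mathbf x^k-\mathbf x^\Lambda\|+\sqrt{2K_k}\le\sqrt{18\kappa\psi_k}.$$

If $18\kappa\psi_{k_1-1}<\eta^2\nu^2$, then $\mathbf x^{k_1}$ and $\mathbf x^{k_1+1}$ have the same support, a contradiction. Theorem 3(ii) therefore gives $2^{\lfloor(k_1-1-k_0)/T\rfloor}\le81\kappa\Delta/(\gamma\eta^2)$. By Theorem 3(i), at most $5\Delta/\gamma$ maximal intervals of constant support lie between time $1$ and the final one. □

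## 6 Conclusion

Among the fixed-momentum versions of PG and ADMM in Algorithm 1, the best rate compatible with finite identification for (1) is $1-\Theta(1/(\sqrt\kappa\ln\kappa))$. The factor in the framework of [1] can thus be improved substantially, but not to Nesterov's rate within this class.

A scheme that beats this rate by a large enough constant has resonances on about $\ln\kappa$ frequency scales. A least squares problem can combine them into a zero entry that moves through the coordinates forever. The scheme (13) damps all these scales enough to prevent this.

The counterexamples are exact, and their dimension depends on the scheme. We do not claim that they persist under perturbation. The optimal rate in fixed dimension, and for prescribed time-varying coefficients, remains open.
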